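# The No-U-Turn Sampler on Log-Concave Targets: Path Lengths and Warm-Start Mixing from the Bulk of the Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-U-Turn Sampler (NUTS) ends each simulated trajectory when it begins to turn back. Tightly constrained directions can cause a turn long before the other directions have been explored, and existing mixing bounds for non-Gaussian targets grow with the condition number. We show that on high-dimensional log-concave targets the condition number can be replaced by a ratio of two covariance eigenvalues. Let $\sigma_1$ be the largest principal standard deviation of the target and $\sigma_*$ the 20th percentile. At every step size in the leapfrog stability range, an iteration started in equilibrium either diverges or, with high probability, makes no U-turn before a time of order $\sigma_*$. At smaller step sizes any percentile below the median will do. Suppose also that the leapfrog energy error stays below an inverse logarithm with high probability, that the dimension exceeds a logarithmic threshold, and that the depth limit permits paths of length $\sigma_*$. Then lazy NUTS mixes from a warm start in $(\sigma_1/\sigma_*)^2$ iterations, up to polylogarithmic factors. We do not assume strong convexity, bounded third derivatives, or any property of the U-turn statistic. The exponent 2 is optimal. For whitened targets the bound is polylogarithmic, and it remains so if a fifth of the directions are made far narrower than the rest.

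## 1. Introduction

Much of applied Bayesian computation relies on Hamiltonian Monte Carlo (HMC; Neal, 2011). HMC can cross a distribution along a smooth path, where simpler samplers have to diffuse across it. For log-concave targets this advantage is well understood in continuous time: a square-root speed-up appears when the path length matches the widest scale of the target (Lu and Wang, 2022; Eberle and Lörler, 2024).

That scale is rarely known. The No-U-Turn Sampler (NUTS) of Hoffman and Gelman (2011) therefore extends each path until some part of it starts to double back. In their experiments this rule kept up with the best fixed path length. It is not obvious why it should. The rule examines every subtree at every scale, and one failed test ends the path. On an ill-conditioned target the force changes abruptly many times during a useful path, and each change is an opportunity to stop too early.

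The available theory resolves this issue only in special cases. Durmus et al. (2023) prove qualitative convergence. Bou-Rabee and Oberdörster (2024) and Gruffaz et al. (2026) bound the mixing time for the standard Gaussian. Oberdörster (2025) shows that NUTS achieves the speed-up on some two-scale Gaussians but not on others, and leaves non-Gaussian targets open. Balasubramanian (2026) treats strongly log-concave targets with a Frobenius-Lipschitz Hessian, under sign and concentration conditions on the U-turn statistic. The resulting iteration bounds are at least linear in the condition number.

In this paper we prove a lower bound on NUTS's path length, and an upper bound on its mixing time, in terms of the covariance spectrum of a log-concave target. In high dimensions, and in the absence of divergences, a minority of narrow directions cannot stop NUTS, and neither can sharp local curvature (Theorem 1). When the energy error is also small, the warm-start mixing time is at most the ratio of the largest variance to a bulk variance, up to logarithms (Theorem 2). Both results concern the original leapfrog algorithm, including its slice variable, its subtree checks and its preference for the newer half of the tree.

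## 2. Hamiltonian Monte Carlo and NUTS

Let $p(\theta)=e^{-U(\theta)}$ be a probability density on $\mathbb R^D$. We use $p$ for the measure as well, and write $\mathcal N$ for the standard normal law on $\mathbb R^D$. A state is a position-momentum pair $z=(\theta,r)$. Its energy $H(z)$ is $U(\theta)+|r|^2/2$ plus the constant that makes $e^{-H}$ the density of $p\otimes\mathcal N$. Unless we say otherwise, $z_0\sim p\otimes\mathcal N$. The leapfrog updates

$$r_{j+1/2}=r_j-\tfrac\epsilon2\nabla U(\theta_j),\qquad \theta_{j+1}=\theta_j+\epsilon r_{j+1/2},\qquad r_{j+1}=r_{j+1/2}-\tfrac\epsilon2\nabla U(\theta_{j+1})$$

define states $z_j$ and energies $H_j$ for all $j\in\mathbb Z$. The updates are time-reversible and preserve volume. A change of variables therefore gives, for any set of states $A$ and any $a$,

$$\mathbb P(z_j\in A,\ H_j\le H_0+a)\le e^{a}\,\mathbb P(z_0\in A).\tag{1}$$

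HMC proposes $z_L$ for a fixed $L$ and applies a Metropolis test. NUTS instead draws $u$ uniformly from $[0,e^{-H_0}]$. Index $j$ is *in the slice* if $u\le e^{-H_j}$, and is *divergent* if $u\ge e^{\Delta_{\max}-H_j}$, where $\Delta_{\max}>0$ is fixed. An interval $\{i,\dots,j\}$ *makes a U-turn* if

$$(\theta_j-\theta_i)\cdot r_i<0\quad\text{or}\quad(\theta_j-\theta_i)\cdot r_j<0 .$$

Starting from $\{0\}$, NUTS doubles its interval in random directions. We allow at most $J$ doublings, where $J\ge1$ may be arbitrarily large. The directions can be encoded as the binary digits of a uniform $\omega\in\{0,\dots,2^J-1\}$. For $h\le J$, a *block* of size $2^h$ is a level set of $i\mapsto\lfloor(i+\omega)/2^h\rfloor$. After $h$ doublings the interval is the block of size $2^h$ containing 0.

Call a block *clear* if it has no divergent index and none of its sub-blocks, itself included, makes a U-turn. Call it *admissible* if it is a singleton or both of its halves are clear. NUTS keeps a new half exactly when that half is clear, and continues only when the union is clear. Its candidate set $\mathcal C$ thus consists of the in-slice indices of the largest admissible block containing 0.

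The naive version of NUTS draws the next position uniformly from $\mathcal C$. The efficient version updates its choice after each retained doubling. If the old and new halves contain $n_{\rm old}$ and $n_{\rm new}$ in-slice indices, it moves to a uniform in-slice index of the new half with probability $\min\{1,n_{\rm new}/n_{\rm old}\}$. These are Algorithms 2 and 3 of Hoffman and Gelman (2011), and our results hold for both. *Lazy* NUTS skips each iteration with probability $1/2$.

## 3. Removing the Condition Number from the Analysis of NUTS

Let $\sigma_1^2\ge\dots\ge\sigma_D^2$ be the eigenvalues of the covariance matrix of $p$. Fix $q\in[0,\frac12)$ and $\varrho\in(0,4]$ such that

$$q(4+\varrho)<2,$$

and put $\sigma_*=\sigma_{D-\lfloor qD\rfloor}$. At most $qD$ of the $\sigma_i$ are smaller than $\sigma_*$. The letters $c$ and $C$ denote positive constants that depend at most on $q$ and $\varrho$ and may change from line to line. We impose two conditions.

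**C.1:** $U$ is twice continuously differentiable and $0\preceq\epsilon^2\nabla^2U\preceq\varrho I$.

**C.2:** The depth limit satisfies $2^J\epsilon\ge\sigma_*$.

The choice $q=1/5$, $\varrho=4$ covers the whole linear stability range of the leapfrog integrator. Any $q<1/2$ is allowed if $\varrho$ is small enough.

**Theorem 1 (path length).** *There is a constant $c_0\in(0,1/4]$, depending only on $q$ and $\varrho$, with the following property. Assume C.1 and C.2, and let $n$ be the largest power of two with $(n-1)\epsilon\le c_0\sigma_*$. With probability at least $1-Cn\,e^{\Delta_{\max}-cD}$, an iteration of NUTS started from $\theta\sim p$ either meets a divergent state or builds a tree of $n$ states with no U-turn.*

The definition of $n$ gives $n\epsilon\ge c_0\sigma_*/2$. Together with C.2 and $J\geq 1$, it also gives $2n\le2^J$.

A starting distribution is *$M$-warm* if its density with respect to $p$ is at most $M$. Given $M\ge1$ and an accuracy $\delta\in(0,1]$, define

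$$\Lambda=\log\frac{8M\sigma_1}{\delta\epsilon},\qquad N=\Big\lceil\frac{C_1\Lambda\sigma_1}{\epsilon}\Big\rceil,\qquad a=\frac{c_1}{\Lambda},\qquad s=\frac{\delta}{2M},$$

where $C_1$ and $c_1$ are universal constants chosen in Section 3.2. Our last condition says that the integrator nearly conserves energy in equilibrium.

**C.3:** $\mathbb P\big(\max_{|j|\le2N}|H_j-H_0|>a\big)\le as/2$.

**Theorem 2 (mixing).** *Assume C.1–C.3 and $D\ge C\Lambda$. From any $M$-warm start, lazy NUTS is within total variation distance $\delta$ of $p$ after $m$ iterations whenever*

$$m\ \ge\ C\,\frac{\sigma_1^2}{\sigma_*^2}\,\Lambda^6\log\frac{2M}{\delta}.$$

The dimension and the Hessian affect this bound only through $\log(1/\epsilon)$. Condition C.3 does not require the leapfrog path to stay near the exact Hamiltonian path. Section 4.1 gives an explicit step size at which it holds.

We will use four known results.

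**F.1 (Slicing;** Klartag and Lehec, 2025**).** A log-concave density on $\mathbb R^D$ with covariance $\Sigma$ is bounded by $C^D(\det\Sigma)^{-1/2}$, with $C$ universal.

**F.2 (Information content;** Bobkov and Madiman, 2011; Fradelizi et al., 2016**).** If $X$ has a log-concave density $e^{-V}$ on $\mathbb R^D$, then $\mathbb EV(X)\le\min V+D$, and $\mathbb P(|V(X)-\mathbb EV(X)|>\eta D)\le2e^{-\eta^2D/4}$ for $0<\eta\le1$.

**F.3 (Kannan–Lovász–Simonovits;** Bizeul et al., 2026; see also Balasubramanian and Kasiviswanathan, 2026**).** The Poincaré constant of a log-concave $p$ is at most $C\sigma_1^2$. By Gromov and Milman (1983), every 1-Lipschitz $f$ with mean zero under $p$ then satisfies $\int e^{cf/\sigma_1}dp\le2$. Both constants are universal.

**F.4 (Conductance;** Lovász and Simonovits, 1993**).** Let $P$ be reversible for $p$, and suppose that $\int_SP(\theta,S^c)\,dp\ge\phi\,p(S)$ whenever $s\le p(S)\le1/2$. After $m$ steps from an $M$-warm start, the lazy version of $P$ is within total variation distance $Ms+Me^{-m\phi^2/8}$ of $p$.

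We also record a consequence of C.1. For a unit vector $e$, integration by parts gives

$$\mathrm{Cov}(e\cdot\theta,\partial_eU)=1,\qquad \mathbb E(\partial_eU)^2=\mathbb E\,\partial_e^2U\le4/\epsilon^2.\tag{2}$$

By Cauchy–Schwarz, $\epsilon\le2\sigma_D$. Hence $\Lambda\ge1$, and both $2/s$ and $\sigma_1/\epsilon$ are at most $e^\Lambda$.

Section 3.1 proves Theorem 1. Section 3.2 shows that a leapfrog path escapes from sets within $N$ steps, and Section 3.3 combines the two to prove Theorem 2.

### 3.1 Ruling Out Early U-Turns

We cannot hope to track a trajectory accurately through many abrupt changes in the force, so we compare it with a straight line. An entropy argument shows that a random straight line stays fairly close to a level set of $U$ for a time of order $\sigma_*$. Convexity then prevents the trajectory from turning against that line.

#### 3.1.1 Random lines stay near convex sets

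**Lemma 3.** *Let $p$ be log-concave. For every $\eta\in(0,1)$ there is $c_\eta\in(0,1)$, depending only on $\eta$, such that for $t=c_\eta\sigma_*$ and every nonempty compact convex set $K$,*

$$\mathbb P\big(\theta_0\in K,\ \operatorname{dist}(\theta_0+tr_0,K)^2>(q+\eta)t^2D\big)\le2e^{-\eta^2D/48}.$$

*Proof.* Let $Z\sim\mathcal N$, and for $x\in K$ put $\varphi_\tau(x)=\mathbb E\operatorname{dist}(x+\tau Z,K)^2/\tau^2$. The function $\tau\mapsto\operatorname{dist}(x+\tau Z,K)$ is convex and vanishes at 0, so $\varphi_\tau(x)$ is nondecreasing in $\tau$. Let

$$A=\{x\in K:\varphi_t(x)>(q+\eta/2)D\}.$$

We claim that $p(A)<e^{-D}$ if $c_\eta$ is small. Suppose not. Let $X\sim p(\cdot\mid A)$ be independent of $Z$, and let $h(\tau)$ be the differential entropy of $Y_\tau=X+\tau Z$.

The score of $Y_\tau$ equals $(\mathbb E[X|Y_\tau]-Y_\tau)/\tau^2$, and $\mathbb E[X|Y_\tau]\in K$ by convexity. De Bruijn's identity therefore gives, for $\tau\ge t$,

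$$\tau h'(\tau)=\frac{\mathbb E|Y_\tau-\mathbb E[X|Y_\tau]|^2}{\tau^2}\ge\mathbb E\varphi_\tau(X)\ge(q+\eta/2)D.$$

Integrating,

$$h(\sigma_*)-h(t)\ge(q+\eta/2)D\log(1/c_\eta).\tag{3}$$

We now estimate $h$ in a second way, with universal constants $C$. Let $p_\tau$ be the density of $\theta_0+\tau r_0$, which is log-concave, and let $g(\tau)=\frac12\sum_i\log(\sigma_i^2+\tau^2)$. Then

$$|\log\max p_\tau+g(\tau)|\le CD.$$

One direction is F.1. The other holds because $-\log\max p_\tau$ is at most the entropy of $p_\tau$, and hence at most the entropy of the Gaussian with the same covariance.

The density of $Y_\tau$ is at most $e^Dp_\tau$, so $h(\tau)\ge g(\tau)-CD$. For the reverse bound, let $x^*$ be a mode of $p_\tau$. Integrating $\sqrt{p_\tau(x)p_\tau(x^*)}\le p_\tau((x+x^*)/2)$ over $x$ gives $\int\sqrt{p_\tau\max p_\tau}\le2^D$. The inequalities of Gibbs and Jensen then give

$$h(\tau)\le-\mathbb E\log p_\tau(Y_\tau)\le-\log\max p_\tau+2\log\mathbb E\sqrt{\frac{\max p_\tau}{p_\tau(Y_\tau)}}\le g(\tau)+CD,$$

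since the last expectation is at most $e^D2^D$.

An index with $\sigma_i\ge\sigma_*$ contributes at most $\frac12\log2$ to $g(\sigma_*)-g(t)$. Each of the at most $qD$ others contributes at most $\log(1/c_\eta)$. Thus

$$h(\sigma_*)-h(t)\le qD\log(1/c_\eta)+CD.$$

This contradicts (3) once $\log(1/c_\eta)>2C/\eta$, and proves the claim.

For $x\in K\setminus A$, the map $z\mapsto\operatorname{dist}(x+tz,K)/t$ is 1-Lipschitz and has Gaussian mean at most $\sqrt{(q+\eta/2)D}$. By Gaussian concentration it exceeds $\sqrt{(q+\eta)D}$ with probability at most $e^{-\eta^2D/48}$. ∎

#### 3.1.2 Comparing the leapfrog path with a line

Since $q(2+\varrho/2)<1$, we can fix $\eta\in(0,1/6)$ such that

$$(q+\eta)(2+\varrho/2+7\eta)<(1-6\eta)^2.\tag{4}$$

Set $t=c_\eta\sigma_*$ and $c_0=\eta c_\eta$. Let $\bar U=\mathbb EU(\theta_0)$, and let $K$ be the compact convex set $\{U\le\bar U+\eta D\}$. Call a state $(\theta,r)$ *typical* if

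$$|U(\theta)-\bar U|\le\eta D,\qquad\big||r|^2-D\big|\le\eta D,\qquad\epsilon|r\cdot\nabla U(\theta)|\le\eta D,$$

and $\operatorname{dist}(\theta\pm tr,K)^2\le(q+\eta)t^2D$ for both signs. This definition is unchanged by $r\mapsto-r$.

For $\theta\in K$, C.1 and F.2 give

$$\epsilon^2|\nabla U(\theta)|^2\le2\varrho\,(U(\theta)-\min U)\le2\varrho(1+\eta)D.$$

This has two consequences. First, a typical state $z_j$ satisfies

$$|r_{j+1/2}|^2\le(1+\varrho/2+4\eta)D.\tag{5}$$

Second, given $\theta_0\in K$, the variable $\epsilon r_0\cdot\nabla U(\theta_0)$ is centered Gaussian with variance at most $16D$. Gaussian tail bounds, F.2 and Lemma 3 then show that

$$\mathbb P(z_0\text{ is not typical})\le Ce^{-cD}.\tag{6}$$

The next lemma is deterministic.

**Lemma 4.** *Assume C.1. If $z_i,\dots,z_j$ are typical and $(j-i)\epsilon\le c_0\sigma_*$, then $\{i,\dots,j\}$ does not make a U-turn.*

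*Proof.* Relabel the interval as $\{0,\dots,k\}$. The case $k=0$ is trivial. For $k\geq1$ put $v=(\theta_k-\theta_0)/(k\epsilon)$. By time reversal it suffices to prove that $r_0\cdot v>0$.

Fix $y\in K$, and write $d_j=|\theta_j-y|^2$ and $b_j=(y-\theta_j)\cdot\nabla U(\theta_j)$. The leapfrog updates give

$$d_1-d_0=2\epsilon(\theta_0-y)\cdot r_0+\epsilon^2\big(|r_{1/2}|^2+b_0\big),$$

$$d_{j+1}-2d_j+d_{j-1}=\epsilon^2\big(|r_{j+1/2}|^2+|r_{j-1/2}|^2+2b_j\big).$$

By convexity, $b_j\le U(y)-U(\theta_j)\le2\eta D$. We use this and (5) in the identity

$$d_k=d_0+k(d_1-d_0)+\sum_{j=1}^{k-1}(k-j)(d_{j+1}-2d_j+d_{j-1})$$

to obtain

$$d_k\le d_0+2k\epsilon(\theta_0-y)\cdot r_0+k^2\epsilon^2(1+\varrho/2+6\eta)D.$$

Substituting $\theta_k=\theta_0+k\epsilon v$ turns this into

$$|v|^2+\frac{2(y-\theta_0)\cdot(r_0-v)}{k\epsilon}\le(1+\varrho/2+6\eta)D\qquad\text{for all }y\in K.\tag{7}$$

We apply (7) twice. Taking $y=\theta_0$ gives $|v|^2\le(1+\varrho/2+6\eta)D$. Next, since $z_0$ is typical, there is $w$ with $\theta_0+tw\in K$ and $|r_0-w|^2\le(q+\eta)D$. Taking $y=\theta_0+tw$ and using $k\epsilon\le\eta t$ gives $w\cdot(r_0-v)\le5\eta D$. Hence

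$$r_0\cdot(r_0-v)\le5\eta D+\sqrt{(q+\eta)D}\;|r_0-v|.\tag{8}$$

Suppose that $x=-r_0\cdot v/D\ge0$. Then

$$r_0\cdot(r_0-v)-5\eta D\ge(1-6\eta)(1+x)D,$$

$$|r_0-v|^2\le(2+\varrho/2+7\eta+2x)D\le(2+\varrho/2+7\eta)(1+x)^2D.$$

Substituting both bounds into (8) contradicts (4). ∎

*Proof of Theorem 1.* The pair $(z_0,u)$ has Lebesgue density 1 on $\{0\le u\le e^{-H_0}\}$. If $j$ is not divergent then $u<e^{\Delta_{\max}-H_j}$. By volume preservation and (6),

$$\mathbb P(z_j\text{ is neither typical nor divergent})\le\int_{z\text{ not typical}}e^{\Delta_{\max}-H(z)}\,dz\le Ce^{\Delta_{\max}-cD}.$$

Take a union bound over $|j|<n$. Outside the resulting event, every non-divergent state in the block of size $n$ containing 0 is typical. By Lemma 4, no sub-block consisting of such states makes a U-turn. ∎

### 3.2 Escaping from Sets Using Only Energy Conservation

Long paths are useful only if they cross bottlenecks. We now show that they do.

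**Proposition 5.** *The universal constants $C_1$ and $c_1$ can be chosen so that the following holds under C.1. Let $G$ be an event determined by $z_0$, with $\mathbb P(G^c)\le as$, on which $|H_k-H_0|\le a$ for $0\le k\le N$. Then for every $S\subset\mathbb R^D$ with $s\le p(S)\le1/2$ there is $k\in\{1,\dots,N\}$ such that*

$$\mathbb P(G,\ \theta_0\in S,\ \theta_k\notin S)\ge\frac{c_1}{2\Lambda^2}\,p(S).$$

The proof starts from the exact identity

$$\theta_{k\pm1}=\Psi(\theta_k)\pm\epsilon r_k,\qquad\Psi(\theta)=\theta-\tfrac{\epsilon^2}2\nabla U(\theta).\tag{9}$$

By C.1, $\Psi$ is 1-Lipschitz. If $r_k$ were fresh Gaussian noise, (9) would be a step of the unadjusted Langevin kernel $Q:\theta\mapsto\Psi(\theta)+\epsilon Z$.

The idea is as follows. If paths from $S$ rarely leave $S$, then conservation of volume and energy forces their momenta to remain nearly Gaussian given their positions. Their distribution, averaged over $N$ leapfrog steps, is then nearly unchanged by on the order of $N^2$ Langevin steps. But that many Langevin steps are enough to forget $S$. We never need $Q$ to approximate the Langevin diffusion.

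We first compare $Q$ with a chain driven by nearly Gaussian noise. The method of absorbing a discrepancy gradually into the noise goes back to Arnaudon et al. (2006). It was developed for discrete chains by Altschuler and Talwar (2023) and Altschuler and Chewi (2024).

**Lemma 6.** *Let $(X_0,Y_0)$ be any coupling with $Y_0\sim p$, and let $X_{i+1}=\Psi(X_i)+\epsilon R_i$. Suppose that the conditional law $\nu_i$ of $R_i$ given the past, including $Y_0$, has mean zero, and that $\mathbb E\,\mathrm{KL}(\nu_i\|\mathcal N)\le\mathcal I$ for each $i$. Then for $\ell\ge2$,*

$$\|\mathrm{Law}(X_\ell)-pQ^\ell\|_{\rm TV}\le\frac{\mathbb E|X_0-Y_0|}{2\epsilon\sqrt\ell}+\sqrt{\frac{\mathcal I\,(2+\log\ell)}2}.$$

*Proof.* Condition throughout on $(X_0,Y_0)$, and let $\mathcal I_i$ be the conditional mean of $\mathrm{KL}(\nu_i\|\mathcal N)$. The inequality $W_2^2(\nu,\mathcal N)\le2\,\mathrm{KL}(\nu\|\mathcal N)$ of Talagrand (1996) lets us generate, together with $R_i$, a vector $Z_i$ that has law $\mathcal N$ given the past and satisfies $\mathbb E|R_i-Z_i|^2\le2\mathcal I_i$.

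Define $Y_{i+1}=\Psi(Y_i)+\epsilon\xi_i$, where

$$\xi_i=\frac{\Psi(X_i)-\Psi(Y_i)}{\epsilon(\ell-i)}+\begin{cases}Z_i,&i\le\ell-2,\\ R_i,&i=\ell-1.\end{cases}$$

Then $Y_\ell=X_\ell$. For $i\le\ell-2$,

$$X_{i+1}-Y_{i+1}=\frac{\ell-i-1}{\ell-i}\big(\Psi(X_i)-\Psi(Y_i)\big)+\epsilon(R_i-Z_i),$$

and the last term has conditional mean zero. The numbers $\beta_i=\mathbb E|X_i-Y_i|^2/(\epsilon(\ell-i))^2$ therefore satisfy

$$\beta_{i+1}\le\beta_i+\frac{2\mathcal I_i}{(\ell-i-1)^2}.$$

Translating a mean-zero law by $x$ increases its relative entropy with respect to $\mathcal N$ by exactly $|x|^2/2$. By the chain rule and convexity of relative entropy, the law of $(\xi_0,\dots,\xi_{\ell-1})$ has relative entropy with respect to $\mathcal N^{\otimes\ell}$ at most

$$\mathcal I_{\ell-1}+\frac12\sum_{i=0}^{\ell-1}\beta_i\le\frac{|X_0-Y_0|^2}{2\ell\epsilon^2}+\mathcal I_{\ell-1}+\sum_{i=0}^{\ell-2}\frac{\mathcal I_i}{\ell-i-1}.$$

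By data processing, this also bounds the relative entropy of the conditional law of $Y_\ell$ with respect to $Q^\ell(Y_0,\cdot)$. Apply Pinsker's inequality, split the square root after the first term, and average over $(X_0,Y_0)$ using Jensen's inequality. ∎

We now prove Proposition 5, with $C_1\ge40$ and $c_1\le1/20$. Let $S'$ denote either $S$ or $\mathbb R^D$.

**Averaging over time:** Let $\mu_k$ be the law of $z_k$ given $G\cap\{\theta_0\in S'\}$, and let $\rho_k$ be its position marginal. The conditioning event has probability at least $(1-a)p(S')$. By (1), for $0\le k\le N$ the density of $\mu_k$ with respect to $p\otimes\mathcal N$ is at most

$$\frac{e^a}{(1-a)p(S')}\le F:=\frac{1+4a}{p(S')}\le e^\Lambda.$$

For $0\le k\le N$ take weights $w_k\propto\sin(\pi k/N)$ that sum to one. Let $\mu$ be obtained from $\sum_kw_k\mu_k$ by giving the momentum a uniformly random sign. Its density is also at most $F$. Write $\mu(d\theta,dr)=\rho(d\theta)\nu_\theta(dr)$. Then $\rho=\sum_kw_k\rho_k$, and each $\nu_\theta$ is symmetric.

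By (9), the law $\rho^+$ of $\Psi(\theta)+\epsilon r$ under $\mu$ satisfies

$$\rho^+=\sum_{k=1}^{N-1}w_k\frac{\rho_{k+1}+\rho_{k-1}}2\ \ge\ \cos(\pi/N)\,\rho,\tag{10}$$

because $w_0=w_N=0$ and $w_{k-1}+w_{k+1}=2\cos(\pi/N)w_k$.

**Bounding the entropy of the momenta:** Let $f=d\rho/dp$ and $b=\rho(\mathbb R^D\setminus S')$. Since $d\nu_\theta/d\mathcal N\le F/f(\theta)$,

$$\mathcal I:=\int\mathrm{KL}(\nu_\theta\|\mathcal N)\,d\rho\le\int f\log\frac Ff\,dp\le(4a+b)+b\log\frac Fb .$$

The last step uses $f\log(F/f)\le F-f$ on $S'$ and Jensen's inequality on its complement. When $S'=\mathbb R^D$ we have $b=0$. Suppose, for a contradiction, that $b\le c_1/\Lambda^2$ when $S'=S$. Since $b\log(1/b)\le\sqrt b$, we then have $\mathcal I\le7\sqrt{c_1}/\Lambda$ in both cases.

**Comparing with the Langevin chain:** Start a chain at $X_0\sim\rho$ and label it *active*. An active chain draws $R_i\sim\nu_{X_i}$ and moves to $X_{i+1}=\Psi(X_i)+\epsilon R_i$. It then stays active with probability $\cos(\pi/N)\frac{d\rho}{d\rho^+}(X_{i+1})$, which is at most 1 by (10). Once inactive, it uses $R_i\sim\mathcal N$ forever. By induction,

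$$\mathbb P(X_i\in\cdot\,,\ \text{active at time }i)=\cos^i(\pi/N)\,\rho.$$

Lemma 6 therefore applies with the $\mathcal I$ defined above.

Take $\ell=\lfloor N^2/100\rfloor$. Since $N\ge20$, we have $\ell\ge N^2/200$. Moreover,

$$\|\mathrm{Law}(X_\ell)-\rho\|_{\rm TV}\le1-\cos^\ell(\pi/N)\le\pi^2/200<0.05.$$

For a 1-Lipschitz $\psi$ with mean zero under $p$, Jensen's inequality and F.3 give $\int\psi\,d\rho\le C\sigma_1\log(2F)$. By Kantorovich duality we can choose $Y_0\sim p$ with $\mathbb E|X_0-Y_0|\le C\sigma_1\Lambda$, where $C$ is universal.

Fix $C_1$ large enough that the first term in Lemma 6 is at most $0.05$. Then $2+\log\ell$ is at most a universal multiple of $\Lambda$. We can thus fix $c_1$ small enough that the second term is also at most $0.05$. It follows that $\|\rho-pQ^\ell\|_{\rm TV}\le0.15$ for both choices of $S'$.

The two versions of $\rho$ are therefore within $0.3$ of each other. But the version with $S'=S$ gives $S$ mass at least $1-c_1\ge0.95$, while the version with $S'=\mathbb R^D$ gives it mass at most $(1+4a)/2\le0.6$. This contradiction shows that $b>c_1/\Lambda^2$ for $S'=S$. Some $k\in\{1,\dots,N-1\}$ then has $\rho_k(S^c)>c_1/\Lambda^2$. Multiplying by $\mathbb P(G,\theta_0\in S)\ge p(S)/2$ proves Proposition 5. ∎

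### 3.3 From Leapfrog Paths to NUTS Transitions

NUTS may keep doubling well beyond the range covered by Lemma 4, and we know nothing about where it stops. The next lemma shows that this does not matter. The re-rooting symmetry behind it is due to Hoffman and Gelman (2011); see also Durmus et al. (2023) and Balasubramanian (2026).

**Lemma 7.** *Both versions of NUTS are reversible for $p$. Let $\theta'$ be the position after one iteration from $\theta_0\sim p$. Let $\mathcal B$ be the block of size $2n$ containing 0, and let $E$ be the event that $\mathcal B$ is admissible and lies entirely in the slice. For bounded $f$, writing $f_j=f(\theta_j)$,*

$$\tfrac12\mathbb E\big(f(\theta')-f_0\big)^2\ge\frac1{4n}\,\mathbb E\Big[\mathbf 1_E\sum_{j\in\mathcal B}(f_j-f_0)^2\Big].$$

*Proof.* Fix the path, $u$ and the blocks. As the starting index varies, the candidate sets partition the in-slice indices. Let $T(i,j)$ be the probability of selecting $j$ when starting from $i$, for $i,j\in\mathcal C$. We claim that $T$ is symmetric and that

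$$\sum_{i,j\in\mathcal C}T(i,j)x_ix_j\le\frac1{|\mathcal C|}\Big(\sum_{i\in\mathcal C}x_i\Big)^2\quad\text{for all real }(x_i).\tag{11}$$

For the naive version this is an equality. For the efficient version we use induction on the block size, singletons being trivial. Let the two halves contain in-slice sets $A$ and $A'$ with $|A|\ge|A'|$, and let $T_A$ be the selection matrix of the first of these halves. Then $T$ equals $1/|A|$ between the halves, $(1-|A'|/|A|)T_A$ within $A$, and 0 within $A'$. So $T$ is symmetric and stochastic, and it suffices to check (11) when $\sum_{A'}x_i=-\sum_Ax_i$. In that case the induction hypothesis bounds the left side by

$$\big(-2+1-|A'|/|A|\big)\frac{(\sum_Ax_i)^2}{|A|}\le0.$$

Next, $(z_0,u,\omega)$ is uniformly distributed on the set where index 0 is in the slice. The re-rooting map $(z_0,u,\omega)\mapsto(z_j,u,\omega+j\bmod2^J)$ preserves volume. Let $g(i,j)\ge0$ vanish unless $i$ and $j$ are both in the slice, and suppose that its definition does not depend on which index is the root. Then $\mathbb Eg(0,j)=\mathbb Eg(-j,0)$, and so

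$$\mathbb E\sum_jg(0,j)=\mathbb E\sum_jg(j,0).$$

Taking $g(i,j)=T(i,j)\mathbf 1\{\theta_i\in S,\ \theta_j\in S'\}$ proves reversibility.

The same identity gives an averaging rule. Consider a root-independent partition of the in-slice indices into finite classes, and a root-independent quantity $h(i)\ge0$. Put $g(i,j)=h(j)/|\text{class}|$ when $i$ and $j$ share a class, and $g(i,j)=0$ otherwise. We find that $\mathbb Eh(0)$ equals the expected average of $h$ over the class of 0.

Write $\mathrm{Var}_A$ for the variance of $(f_i)_{i\in A}$ under the uniform law on $A$. The averaging rule and (11) give

$$\tfrac12\mathbb E\big(f(\theta')-f_0\big)^2=\mathbb E\,\frac1{2|\mathcal C|}\sum_{i,j\in\mathcal C}T(i,j)(f_i-f_j)^2\ge\mathbb E\,\mathrm{Var}_{\mathcal C}.$$

Now refine the partition. The new classes are the admissible blocks of size $2n$ that lie entirely in the slice, together with singletons for all other in-slice indices. By the law of total variance, $\mathrm{Var}_{\mathcal C}$ is at least the average, over $i\in\mathcal C$, of the variance on the new class of $i$. Two more uses of the averaging rule give

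$$\mathbb E\,\mathrm{Var}_{\mathcal C}\ge\mathbb E[\mathbf 1_E\mathrm{Var}_{\mathcal B}]=\frac1{4n}\,\mathbb E\Big[\mathbf 1_E\sum_{j\in\mathcal B}(f_j-f_0)^2\Big].\qquad∎$$

*Proof of Theorem 2.* Define the events

$$G=\{z_j\text{ is typical and }|H_j-H_0|\le a\text{ for all }|j|\le2N\},$$

$$G'=\{z_j\text{ is typical and }|H_j-H_0|\le2a\text{ for all }|j|<2n\}.$$

By C.3, (1) and (6),

$$\mathbb P(G^c)\le as/2+C(4N+1)e^{a-cD}\le as.$$

The last inequality uses $D\ge C\Lambda$ and the fact that $N$, $1/a$ and $1/s$ are all at most $Ce^{2\Lambda}$.

Fix $S$ with $s\le p(S)\le1/2$, and let $f=\mathbf 1_S$. Put

$$\alpha(j)=\mathbb P(G',\ f_j\ne f_0),\qquad\bar\alpha=\frac1n\sum_{|j|\le n}\alpha(j).$$

We first bound $\bar\alpha$ from below. Proposition 5 supplies $k\le N$ with $\mathbb P(G,f_k\ne f_0)\ge c\,p(S)/\Lambda^2$. Since $n\le3\sigma_1/\epsilon$, we have $2n\le N$. So for $0\le i\le N$, the event $G$ implies that $G'$ holds for the path re-rooted at $i$. By (1), for every $l$,

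$$\mathbb P(G,\ f_l\ne f_i)\le e^a\alpha(l-i).$$

Split $[0,k]$ into at most $2N/n$ intervals $[i,i']$ of length at most $n$. Each $l\in\{i,\dots,i+n\}$ is within $n$ of both endpoints, and $f_i\ne f_{i'}$ forces $f_l$ to differ from one of these two values. Averaging over $l$ gives $\mathbb P(G,f_i\ne f_{i'})\le2e^a\bar\alpha$. Summing over the intervals,

$$\bar\alpha\ge\frac{cn}{N\Lambda^2}\,p(S)\ge\frac{c\,\sigma_*}{\sigma_1\Lambda^3}\,p(S).$$

We next relate $\bar\alpha$ to NUTS. The event $\{u\le e^{-H_0-2a}\}$ has probability $e^{-2a}$ and is independent of $(z_0,\omega)$. When it occurs together with $G'$, all of $\mathcal B$ is in the slice, and both halves of $\mathcal B$ are clear by Lemma 4. Hence $E$ occurs. Also, each $j$ with $|j|\le n$ belongs to $\mathcal B$ with probability $1-|j|/(2n)\ge1/2$, independently of $(z_0,u)$. Lemma 7 now yields

$$\mathbb P(\theta_0\in S,\ \theta'\notin S)\ge\frac{e^{-2a}}8\,\bar\alpha\ge\frac{c\,\sigma_*}{\sigma_1\Lambda^3}\,p(S).$$

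Since $Ms=\delta/2$, the theorem follows from F.4. ∎

## 4. Evaluating the Bound

In this section we give an explicit step size for Theorem 2, show that its dependence on $\sigma_1/\sigma_*$ cannot be improved, and compare the resulting cost with that of HMC.

### 4.1 Step Sizes and Models

Let $\Gamma=\sup_\theta\|\nabla^2U(\theta)\|$ and $\kappa=\Gamma\sigma_1^2$. For strongly log-concave targets, $\kappa$ is at most the usual condition number. Appendix A proves the following.

**Corollary 8.** *Let $U$ be convex and twice continuously differentiable, with $\Gamma<\infty$. Put $\Lambda_0=\log(4\kappa DM/\delta)$ and $\epsilon=c_2\sigma_1/(\kappa D\Lambda_0^2)$, where $c_2>0$ is a small constant depending only on $\varrho$. If $D\ge C\Lambda_0$ and C.2 holds, then lazy NUTS reaches accuracy $\delta$ from any $M$-warm start within $C(\sigma_1/\sigma_*)^2\Lambda_0^7$ iterations.*

This step size is conservative. Theorem 2 applies equally at any larger step size that satisfies C.1 and C.3. For two natural families of models the ratio $\sigma_1/\sigma_*$ is bounded, so the iteration count is polylogarithmic.

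**Whitened targets:** If the covariance matrix is within a constant factor of a multiple of the identity, then $\sigma_1/\sigma_*=O(1)$. Such targets can be far from Gaussian. Smooth approximations to the uniform law on an isotropic convex body are examples, and their $\kappa$ grows without bound as the approximation improves.

**Regression with many predictors:** Give $D$ coefficients independent $\mathcal N(0,\tau^2)$ priors, and take a logistic regression likelihood with at most $qD$ observations. The posterior factorizes, and agrees with the prior on the orthogonal complement of the predictor vectors. No direction has variance above $\tau^2$, by the Brascamp–Lieb inequality. Thus $\sigma_1=\sigma_*=\tau$, however informative the data are. These targets can be very far from whitened.

### 4.2 Sharpness

The following example is an instance of the short-orbit phase found by Oberdörster (2025). Let $p$ be a centered Gaussian with independent coordinates. The first $D/6$ have standard deviation $R\ge1$, and the rest have standard deviation 1. Then $\sigma_1/\sigma_*=R$.

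**Proposition 9.** *For this target, let $D\ge R^2$ and $\epsilon=3\pi/(2(2^h-1))$, where $h\le J$ exceeds a universal constant. There is a 2-warm start from which lazy NUTS needs at least $cR^2$ iterations to reach accuracy $0.1$.*

*Proof.* Let $\{i,\dots,j\}$ be the block of size $2^h$ containing 0. It spans time $3\pi/2$. Given $\omega$, the statistic $(\theta_j-\theta_i)\cdot r_i$ is a sum of $D$ independent quadratic forms in standard normal pairs, with uniformly bounded coefficients.

Under the exact flow, a coordinate with standard deviation $\sigma$ contributes mean $\sigma\sin(3\pi/(2\sigma))$. The total is at most $(\pi/4-5/6)D<-0.047D$. The leapfrog coefficients converge to the exact ones as $h\to\infty$, uniformly in $\sigma\ge1$ and in $\omega$. For large $h$ the mean is therefore below $-D/25$. By Chebyshev's inequality the block makes a U-turn, and so contains $\mathcal C$, with probability at least $1-C/D$.

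Let $f(\theta)=\sin(\theta^{(1)}/R)$, where $\theta^{(1)}$ is the first coordinate. The largest displacement of this coordinate within the block has bounded second moment. Hence $\mathbb E(f(\theta')-f_0)^2\le C/R^2+C/D\le C/R^2$.

Start from $(1+f)p$. By reversibility and the spectral theorem, the mean of $f$ after $m$ lazy iterations is at least $\int f^2dp-Cm/R^2$. Since $\int f^2dp>0.4$, $\int f\,dp=0$ and $|f|\le1$, the claim follows. ∎

For large $D$, this step size can be taken within a constant factor below that of Corollary 8, and the hypotheses of Theorem 2 then hold. So the exponent 2 is optimal. The example also shows that Theorem 2 would be false with $q=5/6$, for which $\sigma_*=R$.

### 4.3 Gradient Costs of NUTS and HMC

**Proposition 10.** *Assume C.1, and suppose that the probability in C.3 is at most $\epsilon/\sigma_1$. There is a 2-warm start from which HMC with step size $\epsilon$ and any number of steps $L$ needs at least $c\sigma_1/\epsilon$ leapfrog steps to reach accuracy $c$.*

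*Proof.* Let $e$ be a top principal direction. Clip $(e\cdot\theta-\operatorname{median}(e\cdot\theta))/\sigma_1$ to $[-1,1]$, subtract the mean and divide by 2. Call the result $f$. Then $|f|\le1$. The density of $e\cdot\theta$ is at most $C/\sigma_1$ by F.1, so $\int f^2dp\ge c$.

By (2), $\mathbb E(e\cdot r_{1/2})^2\le2$. For $L\le N$, applying (1) to each leapfrog step gives

$$\mathbb E|f(\theta_L)-f(\theta_0)|\le\frac{2\epsilon}{\sigma_1}+\frac{e^a\sqrt2\,L\epsilon}{2\sigma_1}\le\frac{CL\epsilon}{\sigma_1}.$$

Rejections only reduce this displacement. Starting from $(1+f)p$, the mean of $f$ after $m$ iterations equals its stationary lag-$m$ autocovariance. This is at least $\int f^2dp-CmL\epsilon/\sigma_1$, so $mL\ge c\sigma_1/\epsilon$ is necessary. If $L>N$, at least one iteration is needed, and it already costs more than $\sigma_1/\epsilon$ steps. ∎

An iteration of NUTS uses at most $2^J$ leapfrog steps. Suppose that the hypotheses of Theorem 2 and Proposition 10 hold, that $\sigma_1/\sigma_*=O(1)$, and that $2^J=O(\sigma_1/\epsilon)$. Then NUTS uses $O(\Lambda^7\sigma_1/\epsilon)$ gradients in total. In the worst case over warm starts, this is within a polylogarithmic factor of HMC with the same step size and the best choice of $L$.

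## 5. Discussion

We have shown that, on high-dimensional log-concave targets, a stable and non-divergent equilibrium trajectory is very unlikely to make a U-turn before the bulk scale of the covariance. Together with control of the energy error, this gives a warm-start mixing bound in which curvature enters only logarithmically. The result supports the practice of preconditioning with an estimated covariance matrix. As far as the iteration bound is concerned, it is enough to bring the widest direction down to the scale of the bulk. A narrow minority of directions still raises the cost per iteration, because it forces a small step size.

Proposition 5 makes no reference to NUTS and may be useful for other samplers. It plays the role that the space-time Poincaré inequality plays in continuous time (Cao et al., 2023; Eberle and Lörler, 2024), and it shares with that work the idea of averaging over a time window. Bou-Rabee (2026) and Oberdörster (2026) give recent accelerated bounds for Metropolis-adjusted discretizations, and Chen et al. (2023) estimate the energy error under stronger smoothness assumptions. Our argument takes the energy error as its only input beyond convexity and stability.

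The recent theorem F.3 is used only once, to bound a transport distance. Without it, Theorem 2 holds with $\sigma_1^2$ replaced throughout by the Poincaré constant. That constant is $O(\sigma_1^2\log D)$ by Klartag (2023), so the polylogarithmic conclusions would survive.

Several questions remain. We have not bounded how late the criterion can fire, which is why the gradient comparison in Section 4.3 needs a depth limit of the right order. Condition C.3 is stricter than the constant acceptance rate targeted by dual averaging, and we have treated the step size as fixed. We require a warm start, and our constants are not of practical size. Finally, for small step sizes the largest fraction of narrow directions that NUTS can always tolerate lies between $1/2$ and $5/6$. We do not know whether Gaussian targets are the worst case.

## Appendix A. Bounding the Energy Error

We prove Corollary 8. The identities in (2) and Cauchy–Schwarz give $\kappa\ge1$. Thus $\epsilon^2\Gamma\le c_2^2$, and C.1 holds for small $c_2$. Also $\Lambda\le(C+\log(1/c_2))\Lambda_0$.

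Write $g_j=\nabla U(\theta_j)$ and $\mathcal E_j=H_j-\min H$. Expanding the kinetic energies gives

$$H_1-H_0=\Big[U(\theta_1)-U(\theta_0)-\tfrac\epsilon2\,r_{1/2}\cdot(g_0+g_1)\Big]+\tfrac{\epsilon^2}8\big(|g_1|^2-|g_0|^2\big).$$

The bracket has absolute value at most $\epsilon^2\Gamma|r_{1/2}|^2$. We also have

$$|g_0|^2\le2\Gamma\mathcal E_0,\qquad|r_{1/2}|^2\le4\mathcal E_0,\qquad|g_1|\le|g_0|+\epsilon\Gamma|r_{1/2}|.$$

It follows that $|H_1-H_0|\le C\epsilon^2\Gamma\mathcal E_0$, and the same holds backward in time. Iterating, we find that whenever $N\epsilon^2\Gamma\le1$,

$$\max_{|j|\le2N}|H_j-H_0|\le CN\epsilon^2\Gamma\,\mathcal E_0.$$

By F.2 and a Gaussian tail bound, $\mathcal E_0\le3D$ except with probability $Ce^{-cD}$. Moreover,

$$N\epsilon^2\Gamma D\le\frac{2C_1c_2\Lambda}{\Lambda_0^2}\le\frac{2C_1c_2\,(C+\log(1/c_2))^2}{\Lambda}.$$

The numerator tends to zero with $c_2$. For small $c_2$, the energy error is therefore at most $a$ except with probability $Ce^{-cD}$. Once $D\ge C\Lambda_0$, this probability is below both $as/2$ and $\epsilon/\sigma_1$. Thus C.3 holds, and Theorem 2 gives the corollary. ∎
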